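# Multi-Task Learning with Locally Compatible Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-task learner that obtains labels for only a few of its tasks has to solve the others by transfer. The bound of Pentina and Lampert charges two terms for this: the discrepancy $\Delta$ between marginal distributions, and the error $\lambda$ of the best hypothesis shared by two tasks. We determine how far this sum can be reduced when there are many tasks. For every VC class whose hypotheses agree on some point, the optimal error is of order $\lambda+\min\{\Delta,\sqrt{\omega\lambda\Delta}\}$, where $\omega$ is the largest size of a pairwise shattered set. For every class of VC dimension $d$, the discrepancy can be dropped once $\lambda$ is averaged over tuples of $d+1$ tasks, and smaller tuples do not suffice in general. The optimal worst-case error is then exactly $\min\{1/2,\lambda^{1/(d+1)}\}$. Thus the sharp fractional Helly theorem for convex sets extends, as a statement about prediction, to all VC classes. If all tuples have joint error at most $\lambda$, the error becomes linear in $\lambda$, and we construct classes for which its coefficient must be exponential in $d$.

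## 1 Introduction

In *multi-task learning with labeled and unlabeled tasks* [19], a learner faces $T$ classification problems, sees unlabeled data for each, and can afford annotation for only $k$ of them. Pentina and Lampert analyze a method that trains on weighted combinations of the labeled tasks. Apart from training errors and terms that vanish as the samples grow, their bound is a weighted average of

$$\operatorname{disc}(D_s,D_t)+\lambda(s,t) \tag{1}$$

over labeled tasks $s$ and all tasks $t$. Here $\lambda(s,t)$ is the smallest total error of one hypothesis on the two tasks.

The second term asks for compatible labels. The first asks for similar inputs, and if the marginals are mutually far apart, it stays large for every choice of $k\ll T$ tasks. With one source and one target, neither term can be dropped [4]. With many tasks there is more information, because the unlabeled tasks must also be compatible with each other.

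In this work we determine what this information is worth. We call tasks *locally compatible* if small tuples of them share a good hypothesis, which may change from tuple to tuple. No hypothesis needs to be good for the whole collection.

For pairs, the answer depends on one combinatorial parameter of the class. For linear classifiers in dimension two or more, the sum (1) is optimal. For classes such as thresholds, the discrepancy in (1) can be replaced by its geometric mean with $\lambda$. For tuples of $d+1$ tasks, every class of VC dimension $d$ admits the bound

$$\lambda^{1/(d+1)}+\frac{d}{k+1},$$

whatever the marginals are. Neither the exponent nor the coefficient of the first term can be improved, even by a learner that knows all marginals and selects tasks adaptively.

### 1.1 Related Work

The two terms in (1) come from the domain adaptation bound of Ben-David et al. [3]. Guarantees for many tasks that avoid the discrepancy rely on one hypothesis serving all tasks. Hanneke and Kpotufe [11] and Hanneke and Xu [12] study tasks with a common optimal classifier. Dwork, Hu and Shao [8] characterize how many domains must be sampled when some hypothesis has small error on all of them. Our bounds also apply when every hypothesis has large average error.

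The closest mathematical results are fractional Helly theorems. Kalai [16] and Eckhoff [9] showed that if all but a fraction $\lambda$ of the $(d+1)$-tuples in a finite family of convex sets in $\mathbb R^d$ intersect, then some point lies in all but a fraction $\lambda^{1/(d+1)}$ of the sets. For linear classifiers this already gives the first term of our bound. Matoušek [17] proved a fractional Helly theorem for general VC classes, and Holmsen and Patáková [15] one for separable convexity spaces. These give a hypothesis that is correct on some positive fraction of the data. That fraction need not tend to one as $\lambda\to0$ (Section 3). We recover the convex bound by allowing predictors outside the class. Helly numbers are also known to govern proper learning [6].

Our predictor builds on the one-inclusion graph [14] and on Haussler's shifting proof of its density bound [13]. The case $\lambda=0$ of Theorem 2 follows directly from that work. Degree budgets that vary between vertices are used for agnostic learning in [2], and classes described only by their allowed patterns appear in [1]. Sets whose small subsets are all shattered occur in property testing [5]. The proof of Theorem 3 borrows the entropy pigeonhole argument of [18, 20], and the idea of telling data from model samples, as in [10].

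## 2 MTL with Locally Compatible Tasks

We follow the notation of [19]. Task $t\in[T]$ consists of a distribution $D_t$ on $\mathcal X$ and a function $f_t:\mathcal X\to\{\pm1\}$. We write

$$\operatorname{er}_t(h)=D_t(h\ne f_t),\qquad \operatorname{er}=\frac1T\sum_{t=1}^T\operatorname{er}_t(h_t).$$

The class $\mathcal H$ has VC dimension $1\le d<\infty$, and we make the usual measurability assumptions. The discrepancy is

$$\operatorname{disc}(D_s,D_t)=\sup_{h,h'\in\mathcal H}|D_s(h\ne h')-D_t(h\ne h')|.$$

For a tuple $\mathbf t\in[T]^r$, with repetitions allowed, define

$$\lambda(\mathbf t)=\inf_{h\in\mathcal H}\sum_{j=1}^r\operatorname{er}_{t_j}(h),\qquad \lambda_r=\frac1{T^r}\sum_{\mathbf t}\lambda(\mathbf t).$$

Averaging over the pairs inside a tuple shows that $\lambda_1\le\lambda_2/2\le\lambda_r/r$ for $r\ge2$.

A learner receives a sample $S_t$ of $n$ unlabeled points from each task. It selects at most $k$ tasks and obtains labels for $m$ random points of each. It may be randomized, select tasks adaptively, and return classifiers outside $\mathcal H$. The best error attainable with a budget that does not grow with $T$ is

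$$R_r(\lambda,\Delta)=\inf_{k,m,n}\ \inf_{\text{learners}}\ \sup\ \mathbb E\operatorname{er}.$$

The supremum runs over all $T$ and all collections with $\lambda_r\le\lambda$ and all discrepancies at most $\Delta$. For $\Delta=1$ the marginals are unrestricted. We define $R_r^{\max}(\lambda)$ in the same way, under the sole assumption that $\lambda(\mathbf t)\le\lambda$ for every $\mathbf t\in[T]^r$.

For $r\ge2$, let $\omega_r$ be the supremum of the sizes of finite sets whose $r$-element subsets are all shattered by $\mathcal H$, with the convention $\omega_r\ge r-1$. Put $\kappa_r=\binom{\omega_r}{r-1}$. Then

$$\omega_r\ge d,\qquad \kappa_2=\omega_2,\qquad \omega_{d+1}=d,\qquad \kappa_{d+1}=1.$$

An *anchor* is a point on which all hypotheses agree.

**Theorem 1.** *Let $\lambda\in[0,1]$ and $\Delta\in(0,1]$. The symbol $\asymp$ hides absolute constants only.*

**(a)** *If $\mathcal H$ has an anchor, then*
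$$R_2(\lambda,\Delta)\asymp\lambda+\min\{\Delta,\sqrt{\omega_2\lambda\Delta}\},$$
*where the minimum is read as $\Delta$ if $\omega_2=\infty$.*

**(b)** *For every class and every $r\ge2$, the value $R_r(0,1)$ is $0$ if $\omega_r<\infty$, and $1/2$ otherwise.*

**(c)** *With suprema over all classes of VC dimension $d$,*
$$\sup_{\mathcal H}R_{d+1}(\lambda,1)=\min\{1/2,\ \lambda^{1/(d+1)}\},$$
$$\sup_{\mathcal H}R_{d+1}(\lambda,\Delta)\asymp\frac\lambda d+\min\{\Delta,\ \lambda^{1/(d+1)}\Delta^{d/(d+1)}\}.$$
*Both lower bounds hold for a class of linear classifiers that has $\omega_r=\infty$ for $2\le r\le d$.*

**(d)** *Every class satisfies $R^{\max}_{d+1}(\lambda)\le(2^{d+2}+1)\lambda$ and $R^{\max}_{2d+1}(\lambda)\le5\lambda$. If $5$ divides $d$, some class of VC dimension $d$ satisfies*
$$R^{\max}_{d+1}(\lambda)\ge\min\{1/2,\ 2^{d/5-2}\lambda\}.$$

The lower bounds are proved in Section 4. The upper bounds follow from the next two theorems (see Appendix D).

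**Theorem 2.** *Let $\omega_r<\infty$ and $\lambda\ge0$. Draw $k$ task indices independently and uniformly, and one fresh labeled example for each draw. There is a learner that uses only these examples and satisfies, whenever $\lambda_r\le\lambda$,*
$$\mathbb E\operatorname{er}\le(\kappa_r\lambda)^{1/r}+\frac{\omega_r}{k+1}.$$

**Theorem 3.** *Let $\varepsilon\in(0,1)$. In each case below there is a learner that labels $k$ uniformly drawn tasks, uses $n=m$ points per task, and returns $h_1,\dots,h_T\in\mathcal H$.*

**(a)** *If $\omega_r<\infty$ and all discrepancies are at most a given $\Delta\in(0,1]$, then, with $k,m$ polynomial in $\omega_r$ and $1/\varepsilon$,*
$$\mathbb E\operatorname{er}\le4\lambda_2+4(\kappa_r\lambda_r)^{1/r}\Delta^{1-1/r}+\varepsilon.$$

**(b)** *Let $r>d$ and $c=2^{-r}\sum_{i>d}\binom ri$. Let $G(\theta)$ be the fraction of $\mathbf t\in[T]^r$ with $\lambda(\mathbf t)>\theta$. Then, with $k,m$ polynomial in $r$, $1/c$ and $1/\varepsilon$,*
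$$\mathbb E\operatorname{er}\le\lambda_1+\frac2c\int_0^\infty G(\theta)^{1/r}\,d\theta+\varepsilon.$$

**Proof Sketch** (complete proofs are in Appendices B and C).

**Step 1.** Say that $r$ labeled examples *conflict* if no hypothesis fits them. Examples from $r$ random tasks conflict with probability at most $\lambda_r$. We show that a family of labelings with few conflicts spans few edges of the hypercube. To do so, we shift the family and all the local constraints simultaneously.

**Step 2.** This density bound lets us distribute the edges of the whole cube so that labelings with few conflicts receive few edges. A leave-one-out argument gives Theorem 2.

**Step 3.** For Theorem 3, minimax duality lets us assume a prior on the labels. We run the predictor of Step 2 on an auxiliary problem: telling a task's true labels from a posterior sample. If the two are often far apart, the predictor beats chance, so a new batch of labeled tasks carries information about an unlabeled task. By the chain rule, this cannot happen for every batch.

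## 3 Explanation and Interpretation

The exponent has a simple source. If a fraction $p$ of the tasks have unpredictable labels, a class of dimension $d$ may be able to fit any $d$ of them. A conflict then needs $d+1$ such tasks, which has probability about $p^{d+1}$. Theorem 2 says that no class of dimension $d$ hides unpredictable labels better than this. For $\lambda>0$, its learner is the following.

> **Algorithm 1.** Given $k$ examples and a test point, let $N=k+1$ and $p=(\kappa_r\lambda)^{1/r}$.
> 1. Insert the test point at a uniformly random position among the training points.
> 2. For each $y\in\{\pm1\}^N$, compute the fraction $V(y)$ of $r$-subsets that conflict.
> 3. Split each edge of the cube between its endpoints, so that $y$ receives at most $\omega_r+N\big((1-\frac1r)p+\frac{\kappa_rV(y)}{rp^{r-1}}\big)$ in total.
> 4. The training labels determine an edge. Predict according to each endpoint with probability equal to the other endpoint's share.

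The parameter $\omega_r$ can differ greatly from $d$. Thresholds have $\omega_2=1$, and a product of $d$ threshold classes on disjoint domains has $\omega_2=d$. For these classes the discrepancy in (1) can be removed. Linear classifiers in dimension at least two have $\omega_2=\infty$, and Section 4 shows that (1) is optimal for them. Axis-parallel boxes have $\omega_3<\infty$ in every dimension: by the Erdős–Szekeres theorem, a large set contains three points that are monotone in every coordinate, and these are not shattered.

Local compatibility is weaker than the existence of a common hypothesis. For $d\ge2$, let $\mathcal X$ be the disjoint union of $\mathbb Z_{2d}$ and $\mathbb N$. Let each hypothesis be positive on exactly $d+1$ points of $\mathbb Z_{2d}$ and a threshold on $\mathbb N$. The VC dimension is $(d-1)+1=d$. Let $2d$ divide $T$. Task $t$ puts mass $1/2$ on $t\bmod 2d$, with label $+1$, and mass $1/2$ on $t\in\mathbb N$, labeled by a common threshold.

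Distinct tasks then have discrepancy at least $1/2$, and every hypothesis has average error at least $(d-1)/(4d)$. So for $k\ll T$, bounds based on (1) and bounds based on a common hypothesis both stay above a constant. However, $\lambda_{d+1}=0$, and Theorem 2 gives $d/(k+1)$.

By Theorem 1(c), no class is worse than linear classifiers under the average assumption. Under the uniform assumption of part (d), this fails. Consider linear classifiers with fixed bias and weights $w\in\mathbb R^d$, and let $\lambda'>\lambda$. By Carathéodory's theorem, every point in the convex hull of $\{w:\operatorname{er}_t(w)\le\lambda'\}$ has error at most $(d+1)\lambda'$ on task $t$. By Helly's theorem, these hulls have a common point. The coefficient is therefore at most $d+1$ for this class, while it is $2^{\Theta(d)}$ in general.

Our optimality statements concern guarantees expressed through $\lambda$ and $\Delta$. If the tasks form clusters, as the algorithm of [19] anticipates, Theorem 3 can be applied within each cluster.

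## 4 Hard Instances

All constructions use independent uniform signs $\sigma_1,\dots,\sigma_T$. Task $t$ has a region of mass $u_t$ on which its label is $\sigma_t$. All other labels and all marginals are fixed and may be given to the learner. Conditioned on everything an adaptive learner sees, the signs of the unselected tasks remain uniform. Hence

$$\mathbb E\operatorname{er}\ge\frac1{2T}\Big(\sum_tu_t-k\Big). \tag{2}$$

We fix the budget and let $T\to\infty$. Anchors are denoted by $x_0$ and carry the label of the hypotheses unless stated otherwise. If every marginal puts mass at least $1-\Delta$ on $x_0$, then all discrepancies are at most $\Delta$, for any class. Enlarging the class only decreases $\lambda(\mathbf t)$, so the lower bounds below pass to larger classes.

**The additive term.** Let all marginals be $\delta_{x_0}$, and give $\lfloor\lambda T/r\rfloor$ tasks the label $\sigma_t$. Then $\lambda_r\le\lambda$ for all signs, so every class with an anchor satisfies

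$$R_r(\lambda,\Delta)\ge\lambda/(2r). \tag{3}$$

**Part (a).** Suppose that $\omega=\omega_2<\infty$. Take $\omega$ pairwise shattered points; if $\omega=1$, take one point on which the hypotheses disagree. Let $\beta=\min\{1,\sqrt{\omega\lambda/\Delta}\}$. For each of these points $x$, create $\lfloor\beta T/\omega\rfloor$ tasks with marginal $\Delta\delta_x+(1-\Delta)\delta_{x_0}$ and label $\sigma_t$ at $x$. The other tasks have marginal $\delta_{x_0}$.

Then $\lambda(s,t)\le\Delta$ if the two tasks use the same point $x$, and $\lambda(s,t)=0$ otherwise. Thus $\lambda_2\le\Delta\beta^2/\omega\le\lambda$, and (2) gives

$$R_2(\lambda,\Delta)\ge\beta\Delta/2=\tfrac12\min\{\Delta,\sqrt{\omega\lambda\Delta}\}.$$

If $\omega_2=\infty$, give every task its own point. Then $\lambda_2=0$ and the bound is $\Delta/2$. Together with (3), this proves the lower bound in (a).

**Part (b).** If $\omega_r=\infty$, take $T\ge r$ points whose $r$-subsets are all shattered. Let task $t$ be the point mass on the $t$-th point, with label $\sigma_t$. Then $\lambda_r=0$, and (2) gives $R_r(0,1)\ge1/2$.

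**Part (c).** On $\mathcal X=\{0,1,2,\dots\}$, consider the classifiers that are positive exactly where $P(x)>0$, for polynomials $P$ of degree at most $d$ with $P(0)=-1$. These are linear classifiers in the features $(x,\dots,x^d)$, with anchor $0$.

A pattern on increasing positive points is realized exactly when, preceded by $-1$, it has at most $d$ sign changes. Hence any $d$ positive points are shattered, and on $d+1$ positive points only the pattern $(+1,-1,+1,\dots)$ is missing. The VC dimension is $d$.

Put $r=d+1$. Let $D_t=u_t\delta_t+(1-u_t)\delta_0$, with label $\sigma_t$ at the point $t$. Then $\lambda(\mathbf t)=0$ unless the $r$ indices are distinct and carry the missing pattern, in which case

$$\lambda(\mathbf t)=\min_ju_{t_j}. \tag{4}$$

For $\lambda>0$, choose any $\beta\in(0,1]$ with $\Delta(\beta/2)^r<\lambda$. Set $u_t=\Delta$ for $t\le\beta T$, and $u_t=0$ otherwise. Then $\mathbb E\lambda_r\le\Delta(\beta/2)^r$. One sign changes $\lambda_r$ by at most $r/T$, so McDiarmid's inequality gives $\Pr(\lambda_r>\lambda)\to0$. This event contributes $o(1)$ to the left side of (2), so $R_r(\lambda,\Delta)\ge\beta\Delta/2$. Taking the supremum over $\beta$,

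$$R_{d+1}(\lambda,\Delta)\ge\min\{\Delta/2,\ \lambda^{1/(d+1)}\Delta^{d/(d+1)}\}.$$

Together with (3), this proves both lower bounds in (c).

The same class shows that, for $r=d+1$, the integral in Theorem 3(b) is necessary up to a factor depending on $d$. Let $G_0:[0,\infty)\to[0,1]$ be nonincreasing and zero on $[1,\infty)$. Take $u_t=\sup\{\theta:G_0(\theta)^{1/r}\ge t/T\}$, with $\sup\emptyset=0$. By (4), $G\le G_0$ for all signs, while the right side of (2) tends to $\frac12\int G_0^{1/r}$.

**Part (d).** Let $d=5\ell$ and $\Pi=\{\pi\in\{\pm1\}^\ell:\pi_1=-1\}$. The domain consists of an anchor and the *blocks* $\{t\}\times\Pi$ for $t=1,2,\dots$. We call $\pi$ the *type* of the point $(t,\pi)$.

To specify a hypothesis, choose a word $w\in\{\pm1\}^\ell$, an integer $s\ge0$, and a partition of $\{s+1,s+2,\dots\}$ into consecutive, possibly empty intervals $J_1,\dots,J_\ell$. The class contains all functions of the following form.

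- On blocks before $s$, the value is $-1$.
- On block $s$, the value is either $-1$ everywhere, or $+1$ exactly at the types $\pi\ne w$.
- Each block in $J_i$ has a constant value, which equals $w_i$ for all but at most two of these blocks.

Constant labels on at most $5\ell$ blocks can be realized exactly. Take $s=0$, split the blocks into consecutive groups of at most five, and let $w_i$ be a majority label of group $i$. For $5\ell+1$ blocks, let $s$ be the first block and group the others. The only possible error is then at the point $(s,w)$.

Let task $t$ spread mass $u=\min\{1,2^{\ell-1}\lambda\}$ uniformly over block $t$, with label $\sigma_t$, and put the remaining mass on the anchor. Every $(d+1)$-tuple satisfies $\lambda(\mathbf t)\le u/|\Pi|\le\lambda$. By (2), $R^{\max}_{d+1}(\lambda)\ge u/2$, as claimed. It remains to show that no $5\ell+1$ points are shattered. Suppose that some such set is. It cannot contain the anchor.

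*Case 1: two of the points, $(t,\pi)$ and $(t,\pi')$, share a block.* The hypotheses that label them $(-1,+1)$ have $s=t$ and $w=\pi$. They coincide on all blocks up to $t$ and are constant on each later block. Since they shatter the other $5\ell-1\ge3\ell$ points, those points lie in distinct blocks after $t$.

Split the first $3\ell$ of them into consecutive triples, and give the $i$-th triple the label $-\pi_i$. The interval $J_i$ cannot contain this whole triple. By induction, the last point of the $i$-th triple lies beyond $J_1\cup\dots\cup J_i$. For $i=\ell$ this is impossible.

*Case 2: the points lie in distinct blocks.* Number them $0,\dots,5\ell$ from left to right, and let $\pi$ be the type of point $0$. Define a pattern $y$ by first setting

$$y_{5i-5}=-\pi_i\quad(1\le i\le\ell),\qquad y_{5i+1}=-\pi_i\quad(1\le i<\ell).$$

This fixes $y_0=+1$, and fixes at most the two ends of each group $\{5i-4,\dots,5i\}$. Complete $y$ so that group $i$ has exactly three entries equal to $\pi_i$. Each of the windows

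$$\{5i-5,\dots,5i\}\quad(i\le\ell),\qquad\{5i-4,\dots,5i+1\}\quad(i<\ell)$$

now has three labels of each sign. If a hypothesis realizes $y$, none of its intervals can contain a window.

Let $e_i$ be the index of the last point whose block lies in $\{1,\dots,s\}\cup J_1\cup\dots\cup J_i$, or $-1$ if there is none. Then $e_\ell=5\ell$, and $e_0\le0$ because $y_0=+1$. The second kind of window gives $e_i\le5i$ by forward induction. The first kind gives $e_i\ge5i$ by backward induction.

So $e_i=5i$ for $0\le i\le\ell$. Thus $J_i$ contains group $i$, which forces $w=\pi$. Moreover, point $0$ lies in block $s$ or earlier and has type $w$. Its label is therefore $-1$, a contradiction. ∎

## 5 Conclusion

We determined how much of the discrepancy term is needed when few of many tasks are labeled. Compatibility of $r$-tuples can replace it exactly when $\omega_r$ is finite. For $r=d+1$ this is always the case, and the worst-case error matches the sharp fractional Helly bound.

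Our guarantees hold in expectation, and our learners are not computationally efficient. It remains open whether efficient learners attain these bounds for natural classes. The base of the exponential in Theorem 1(d) is also open: we have shown only that it lies between $2^{1/5}$ and $2$.

## References

[1] N. Alon, S. Hanneke, R. Holzman, S. Moran. A theory of PAC learnability of partial concept classes. FOCS, 2021.

[2] J. Asilis, S. Devic, S. Dughmi, V. Sharan, S.-H. Teng. Regularization and optimal multiclass learning. COLT, 2024.

[3] S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira, J. W. Vaughan. A theory of learning from different domains. *Machine Learning*, 2010.

[4] S. Ben-David, T. Lu, T. Luu, D. Pál. Impossibility theorems for domain adaptation. AISTATS, 2010.

[5] E. Blais, R. Ferreira Pinto Jr., N. Harms. VC dimension and distribution-free sample-based testing. STOC, 2021.

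[6] O. Bousquet, S. Hanneke, S. Moran, N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. COLT, 2020.

[7] D. de Caen. Extension of a theorem of Moon and Moser on complete subgraphs. *Ars Combinatoria*, 1983.

[8] C. Dwork, L. Hu, H. Shao. How many domains suffice for domain generalization? A tight characterization via the domain shattering dimension. arXiv:2506.16704.

[9] J. Eckhoff. An upper-bound theorem for families of convex sets. *Geometriae Dedicata*, 1985.

[10] M. Gutmann, A. Hyvärinen. Noise-contrastive estimation: A new estimation principle for unnormalized statistical models. AISTATS, 2010.

[11] S. Hanneke, S. Kpotufe. A no-free-lunch theorem for multitask learning. arXiv:2006.15785.

[12] S. Hanneke, M. Xu. When more data doesn't help: Limits of adaptation in multitask learning. arXiv:2601.20774.

[13] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combinatorial Theory A*, 1995.

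[14] D. Haussler, N. Littlestone, M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 1994.

[15] A. Holmsen, Z. Patáková. The fractional Helly number for separable convexity spaces. arXiv:2412.01445.

[16] G. Kalai. Intersection patterns of convex sets. *Israel J. Mathematics*, 1984.

[17] J. Matoušek. Bounded VC-dimension implies a fractional Helly theorem. *Discrete & Computational Geometry*, 2004.

[18] A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 2008.

[19] A. Pentina, C. H. Lampert. Multi-task learning with labeled and unlabeled tasks. arXiv:1602.06518.

[20] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.

## A Preliminaries

The proofs use the following known results.

**Proposition 1** (Theorem 2 in [3]). *For all tasks $s,t$ and all $h\in\mathcal H$,*
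$$\operatorname{er}_t(h)\le\operatorname{er}_s(h)+\operatorname{disc}(D_s,D_t)+\lambda(s,t).$$

Its proof uses only the triangle inequality, so it also holds for samples with arbitrary labels.

**Proposition 2** (de Caen [7]). *Let $s>\omega\ge r-1\ge1$. If every set of $\omega+1$ vertices of an $r$-uniform hypergraph on $s$ vertices contains an edge, then the number of edges is at least*
$$\frac{s-\omega}{s-r+1}\binom sr\Big/\binom{\omega}{r-1}.$$

This is trivial for $\omega=r-1$ and follows from Turán's theorem for $r=2$.

**Proposition 3** (a form of max-flow min-cut). *Give the vertices of a finite graph budgets $b(y)\ge0$. Suppose that every vertex set $F$ spans at most $\sum_{y\in F}b(y)$ edges. Then each edge can be split between its endpoints into nonnegative shares of sum one, so that every $y$ receives at most $b(y)$.*

**Proposition 4** (standard VC bounds). *The class $\mathcal H$ realizes at most $\sum_{i\le d}\binom ri$ patterns on $r$ points. On $m$ i.i.d. points, the expected largest deviation between empirical and true error over $h\in\mathcal H$ is $O(\sqrt{d/m})$. The same holds for the disagreement of pairs $h,h'\in\mathcal H$.*

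## B Proof of Theorem 2

We work in a more general setting, which Appendix C will need.

A *constraint system* on a set $\mathcal Z$ assigns to each $\mathbf z\in\mathcal Z^r$ a set $A(\mathbf z)\subseteq\{\pm1\}^r$ of allowed patterns, consistently with permutations of the coordinates. A tuple is *free* if all patterns are allowed. The system has *width at most* $\omega\ge r-1$ if every sequence of $\omega+1$ elements has a subsequence of length $r$ that is not free. Write $\kappa=\binom\omega{r-1}$.

The patterns realized by $\mathcal H$ form a system of width at most $\omega_r$. Here we use that a tuple with a repeated point is never free.

### B.1 Bound the density

Fix $z_1,\dots,z_N$ with $N>\omega$. For $y\in\{\pm1\}^N$, let $V(y)$ be the fraction of $r$-sets $J\subseteq[N]$ with $y_J\notin A(z_J)$. Let $e(F)$ be the number of cube edges inside $F$.

**Lemma 1.** *Let $F\subseteq\{\pm1\}^N$ be nonempty, and let $\bar V$ be the average of $V$ over $F$. Then*
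$$e(F)/|F|\le\omega+N(\kappa\bar V)^{1/r}.$$

*Proof.* Identify $y$ with its set of positive coordinates, and let $C_J=\{y:y_J\in A(z_J)\}$. To *shift* a family in direction $i$, replace each member $y\ni i$ by $y\setminus\{i\}$, unless that set is already a member.

Shifting preserves cardinality. Shifting two families in the same direction does not decrease their intersection, as one checks on each edge of that direction.

Shifting also does not decrease $e(F)$. Edges in direction $i$ are preserved. Edges in another direction $j$ are counted by the intersection of the two sections of $F$ at coordinate $j$, and both sections are shifted.

Shift $F$ and all $C_J$ simultaneously, until none of them changes in any direction. This terminates, because each change lowers the sum of the sizes of all members. The resulting families $F^*$ and $C_J^*$ are closed under taking subsets, and

$$|F^*\setminus C_J^*|\le|F\setminus C_J|. \tag{5}$$

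Membership in $C_J^*$ still depends only on the coordinates in $J$. If $z_J$ is not free, then $C_J^*$ is not the whole cube, so it contains no superset of $J$.

Let $y\in F^*$ have size $s>\omega$. Apply Proposition 2 to the $r$-subsets $J$ of $y$ for which $z_J$ is not free. The fraction of all $r$-sets $J$ with $y\notin C_J^*$ is at least

$$\frac{s(s-1)\cdots(s-r+2)\,(s-\omega)}{\kappa\,N(N-1)\cdots(N-r+1)}\ge\frac{(s-\omega)^r}{\kappa N^r}.$$

Let $\bar s$ be the average size of a member of $F^*$. By (5) and Jensen's inequality, $\bar V\ge(\bar s-\omega)_+^r/(\kappa N^r)$. Finally, $e(F)\le e(F^*)=\bar s|F|$, because $F^*$ is closed under taking subsets. ∎

### B.2 Construct the predictor

For a distribution on $\mathcal Z\times\{\pm1\}$, its *conflict rate* $v$ is the probability that $r$ independent examples carry a pattern that is not allowed.

**Lemma 2.** *Consider a system of width at most $\omega$.*

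**(i)** *For each $p\ge0$, some learner with $k$ examples has expected error at most $p+\omega/(k+1)$ whenever $\kappa v\le p^r$.*

**(ii)** *Some learner with $2K$ examples has expected error at most $(\kappa v)^{1/r}+\xi_K$ for every distribution, where*
$$\xi_K=\frac{\omega+1}K+\sqrt{\frac{\ln K}{2K}}.$$

*Proof.* (i) Put $N=k+1$. We may assume $N>\omega$. For $p>0$, define

$$b(y)=\omega+N\Big(\big(1-\tfrac1r\big)p+\frac{\kappa V(y)}{rp^{r-1}}\Big).$$

Since $x^{1/r}\le(1-1/r)p+x/(rp^{r-1})$, Lemma 1 verifies the condition of Proposition 3. For $p=0$, let $b(y)=\omega$ if $V(y)=0$, and $b(y)=N$ otherwise. The condition again follows from Lemma 1, because every vertex has degree $N$.

Fix such a splitting for every sequence $z_1,\dots,z_N$, and predict as in steps 1 and 4 of Algorithm 1. The $N$ examples are i.i.d. and independent of the position of the test point. Given the examples and that position, the error probability is the true labeling's share of the corresponding edge. The expected error is therefore at most $\mathbb E\,b(y)/N$. Since $\mathbb EV(y)=v$, this is at most $\omega/N+p$. Drawing the position and one uniform random number in advance turns the rule into an ordinary classifier.

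(ii) We may assume $\kappa v\le1$. Run (i) on the first $K$ examples for each $p\in\{1/K,2/K,\dots,1\}$. One of these classifiers has expected error at most $(\kappa v)^{1/r}+(\omega+1)/K$. Return the classifier with the fewest errors on the other $K$ examples. By Hoeffding's maximal inequality, this selection costs at most $\sqrt{\ln K/(2K)}$ in expectation. ∎

To prove Theorem 2, consider the distribution of a labeled example from a uniformly random task. Given tasks $t_1,\dots,t_r$ and any $h\in\mathcal H$, a conflict forces $h$ to err on one of the $r$ examples. By the union bound, the conflict probability is at most $\lambda(\mathbf t)$. Thus $v\le\lambda_r$. Apply Lemma 2(i) with $p=(\kappa_r\lambda)^{1/r}$, and use the resulting classifier for all tasks. ∎

## C Proof of Theorem 3

### C.1 Reduce to a random labeling

Fix the samples $S_t=(x^t_1,\dots,x^t_m)$. A labeling is a tuple $y=(y_1,\dots,y_T)$ with $y_t\in\{\pm1\}^m$. Let $\rho$ be the normalized Hamming distance, and write $\rho_t(h,a)=\rho(h|_{S_t},a)$. Let $\hat\lambda(\mathbf t)$, $\hat\lambda_r$ and $\hat G$ be the empirical versions of $\lambda(\mathbf t)$, $\lambda_r$ and $G$, viewed as functions of $y$.

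The learner draws $B+1$ batches, each of $2K$ independent uniform task indices, so $k=2K(B+1)$. Let $O_0,\dots,O_B$ record these indices and their labels. A *rule* maps these observations to hypotheses $h_1,\dots,h_T$. From now on, $t$ is a uniform index, independent of everything else.

Let $\Gamma$ be a function of the labeling. Suppose that for every distribution of a random labeling $Y$, some rule satisfies

$$\mathbb E\,\rho_t(h_t,Y_t)\le\mathbb E\,\Gamma(Y). \tag{6}$$

There are finitely many labelings, and finitely many deterministic rules up to their predictions on the samples. By the minimax theorem, one randomized rule satisfies $\mathbb E\rho_t(h_t,y_t)\le\Gamma(y)$ for every $y$. Apply it to the true labels and average over the samples. Proposition 4 then gives

$$\mathbb E\operatorname{er}\le\mathbb E\,\Gamma+O(\sqrt{d/m}). \tag{7}$$

It therefore suffices to establish (6) for an arbitrary fixed distribution of $Y$.

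### C.2 Find an uninformative batch

By the chain rule for mutual information,

$$\sum_{b=1}^BI(Y_t;O_b\mid t,O_0,\dots,O_{b-1})\le m\ln2.$$

Fix a $b$ whose term is at most $m/B$, and put $O=(O_0,\dots,O_{b-1})$. For each task $s$, the rule draws $Y_s'$ from the conditional law of $Y_s$ given $O$, and returns a hypothesis $h_s$ closest to $Y'_s$.

Let $u=\rho(Y_t,Y'_t)$. Since $(t,O,Y_t')$ has the same law as $(t,O,Y_t)$,

$$\mathbb E\rho_t(h_t,Y_t)\le\mathbb Eu+\mathbb E\hat\lambda_1. \tag{8}$$

To bound $u$, we use *probes*. Let $\mathcal Z$ be a finite set with a constraint system of width at most $\omega$. Suppose that each $z\in\mathcal Z$ assigns a sign $z(a)$ to every $a\in\{\pm1\}^m$. A probe is a randomized map from triples $(s,a,a')$ to $\mathcal Z\cup\{\bot\}$ with two properties:

- it is symmetric in $a$ and $a'$;
- every output $z\ne\bot$ satisfies $z(a)\ne z(a')$.

Set $\bot(a)=+1$. On tuples containing $\bot$, allow exactly the patterns that are $+1$ at every $\bot$. These tuples are not free, so the width remains at most $\omega$.

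A probe generates an example as follows. Draw a uniform task $s$ and a fresh sample $Y_s'$ from the conditional law above. Apply the probe to $(s,Y_s,Y'_s)$ and output $(z,z(Y_s))$. Tuples of such examples that contain $\bot$ never conflict.

**Lemma 3.** *Suppose that, given $(Y,O)$, these examples have conflict rate at most $v(Y)$. Let $z$ be the output of the probe on $(t,Y_t,Y_t')$, and put $\zeta=\xi_K+\sqrt{m/B}$. Then*
$$\Pr(z\ne\bot)\le2\,\mathbb E(\kappa v(Y))^{1/r}+2\zeta.$$

*Proof.* Generate $2K$ examples from the indices in batch $b$, and train a classifier $g$ on them by Lemma 2(ii). This uses only $O$, $O_b$ and fresh randomness. Given $(Y,O)$, these examples and $(z,z(Y_t))$ are i.i.d. Hence the event

$$E=\{z\ne\bot\ \text{ and }\ g(z)\ne z(Y_t)\}$$

has probability at most $\mathbb E(\kappa v(Y))^{1/r}+\xi_K$.

Now change the law of $(t,O,O_b,Y_t)$ so that $Y_t$ and $O_b$ are independent given $(t,O)$, with the same conditional marginals. Generate $Y_t'$, $z$ and $g$ from these variables as before. By Pinsker's inequality, $\Pr(E)$ changes by at most $\sqrt{m/B}$. The law of $z$ does not change.

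Under the new law, $Y_t$ and $Y'_t$ are i.i.d. given $(t,O,g)$. The probe is symmetric, so they remain exchangeable given $z$ as well. If $z\ne\bot$, exchanging them flips $z(Y_t)$. The new probability of $E$ is therefore exactly $\frac12\Pr(z\ne\bot)$. ∎

### C.3 Prove part (a)

On input $(s,a,a')$, the probe returns each pair $z=(s,j)$ with $a_j\ne a_j'$ with probability

$$\frac1{m\max\{2\Delta,\rho(a,a')\}},$$

and returns $\bot$ with the remaining probability. Set $z(a)=a_j$, and allow the patterns that $\mathcal H$ realizes on the points $x^s_j$. The width is at most $\omega_r$, and $\Pr(z\ne\bot)=\mathbb E\min\{1,u/(2\Delta)\}$.

Given tasks $\mathbf t$, let $h$ attain $\hat\lambda(\mathbf t)$. A conflict requires that one of the selected positions be an error of $h$. Each position is selected with probability at most $1/(2\Delta m)$, so we may take $v(Y)=\hat\lambda_r/(2\Delta)$. Lemma 3 gives

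$$\mathbb E\min\{u,2\Delta\}\le4\Delta^{1-1/r}\,\mathbb E(\kappa_r\hat\lambda_r)^{1/r}+4\zeta. \tag{9}$$

To bound the rest of $u$, let $s$ be the first index in $O_0$, and let $h_0$ be a hypothesis closest to $Y_s$. Put

$$\hat\delta=\frac1{T^2}\sum_{i,j}\big(\operatorname{disc}(S_i,S_j)-\Delta\big)_+.$$

Proposition 1 gives $\mathbb E(\rho_t(h_0,Y_t)-\Delta)_+\le\mathbb E(\hat\lambda_1+\hat\lambda_2)+\hat\delta$. Since $h_0$ is a function of $O$, the same holds with $Y_t'$ in place of $Y_t$. By the triangle inequality,

$$\mathbb E(u-2\Delta)_+\le2\,\mathbb E(\hat\lambda_1+\hat\lambda_2)+2\hat\delta. \tag{10}$$

Combining (8)–(10) with $\hat\lambda_1\le\hat\lambda_2/2$ proves (6) for

$$\Gamma=4\hat\lambda_2+4(\kappa_r\hat\lambda_r)^{1/r}\Delta^{1-1/r}+2\hat\delta+4\zeta.$$

For random samples with their true labels, $\mathbb E\hat\lambda_j\le\lambda_j$ for every $j$, and $\mathbb E\hat\delta=O(\sqrt{d/m})$ by Proposition 4. The claim follows from (7) and Jensen's inequality, with

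$$m=O(d/\varepsilon^2),\qquad B=O(m/\varepsilon^2),\qquad K=O\big(\omega_r/\varepsilon+\varepsilon^{-2}\log(2/\varepsilon)\big).$$

### C.4 Prove part (b)

Fix $\gamma\in(0,1)$. On input $(s,a,a')$, the probe returns $\bot$ if $\rho(a,a')\le\gamma$. Otherwise it returns $z=(s,a^-,a^+)$, where $a^-,a^+$ are $a,a'$ in lexicographic order. Set $z(a^+)=+1$ and $z=-1$ elsewhere. The set $\mathcal Z$ consists of all such triples. On a tuple $(s_i,a_i^-,a_i^+)_{i\le r}$, allow the pattern $\sigma$ if some $h_\sigma\in\mathcal H$ satisfies

$$\sum_{i=1}^r\rho_{s_i}(h_\sigma,a_i^{\sigma_i})\le c\gamma.$$

We claim that no tuple is free. Suppose that one is. For each $i$, choose uniformly one of the more than $\gamma m$ positions where $a_i^-$ and $a_i^+$ differ. For each $\sigma$, the probability that $h_\sigma$ disagrees with some $a_i^{\sigma_i}$ at its chosen position is less than $c$. So for some choice of positions, more than

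$$(1-c)2^r=\sum_{i\le d}\binom ri$$

of the patterns $\sigma$ have no such disagreement. Their hypotheses realize distinct patterns on $r$ points, which contradicts Proposition 4.

We can thus apply Lemma 3 with $\omega=r-1$, $\kappa=1$ and $v(Y)=\hat G(c\gamma)$:

$$\Pr(u>\gamma)\le2\,\mathbb E\,\hat G(c\gamma)^{1/r}+2\zeta.$$

Integrating over $\gamma$ and using (8) proves (6) for

$$\Gamma=\hat\lambda_1+2\int_0^1\hat G(c\gamma)^{1/r}\,d\gamma+2\zeta.$$

Now let the samples be random, and put $\eta=\varepsilon/12$. For each $\mathbf t$, fix a hypothesis whose total error on these tasks is at most $\lambda(\mathbf t)+c\eta$. Hoeffding's inequality, applied to each task, gives

$$\Pr\big(\hat\lambda(\mathbf t)>\lambda(\mathbf t)+2c\eta\big)\le r\exp(-2mc^2\eta^2/r^2).$$

This is at most $\eta^r$ once $m\ge r^2\ln(r/\eta^r)/(2c^2\eta^2)$. Hence $\mathbb E\hat G(c\gamma)\le G(c(\gamma-2\eta))+\eta^r$ for $\gamma\ge2\eta$. By concavity and subadditivity of the $r$-th root,

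$$\mathbb E\int_0^1\hat G(c\gamma)^{1/r}\,d\gamma\le\frac1c\int_0^\infty G(\theta)^{1/r}\,d\theta+3\eta.$$

Choose $m$, and then $B$ and $K$, large enough that $2\zeta$ and the last term of (7) sum to at most $\varepsilon/2$. Values polynomial in $r$, $1/c$ and $1/\varepsilon$ suffice, and the claim follows from (7). ∎

## D Upper Bounds in Theorem 1

Random guessing has error $1/2$. Together with Theorem 2, this gives the upper bounds in (b) and in the first formula of (c).

Next, minimize the training error on one uniformly random task and use the result for all tasks. By Propositions 1 and 4, the expected error is at most $\lambda_1+\lambda_2+\Delta+O(\sqrt{d/m})$. Take the better of this guarantee and Theorem 3(a), and use $\lambda_2\le2\lambda_r/r$. This gives

$$R_r(\lambda,\Delta)\le\frac{8\lambda}r+4\min\{\Delta,\ (\kappa_r\lambda)^{1/r}\Delta^{1-1/r}\},$$

where the minimum is read as $\Delta$ if $\omega_r=\infty$. The case $r=2$ gives (a), and the case $r=d+1$ gives the second formula of (c).

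Finally, if $\lambda(\mathbf t)\le\lambda$ for all $\mathbf t$, then $\lambda_1\le\lambda$ and $\int G^{1/r}\le\lambda$. Theorem 3(b) gives $R_r^{\max}(\lambda)\le(1+2/c)\lambda$. Since $c=2^{-(d+1)}$ for $r=d+1$ and $c=1/2$ for $r=2d+1$, this proves (d). ∎
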